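# A Short Proof of the Gaussian Accuracy–Robustness Trade-off, and Exactly When It Holds

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Deng & Tian (2019), on linear classification of two equally likely spherical Gaussians with different means and different variances. It asserts that the most accurate hyperplane and the most $\ell_p$-robust one are different and parallel, and that every weighted compromise is parallel to them and lies between them. As printed, the theorem is false: parallelism can fail for $p\ne2$, and betweenness can fail even in dimension one. We give a short, self-contained proof for every choice of parameters for which it is true. These parameters are characterized by two explicit conditions. The proof consists of a rotation, a factorization and a reflection.

## 1. Introduction

A classifier trained to withstand small perturbations often loses accuracy on clean inputs. Deng & Tian (2019) observed that this happens even with infinite data, for linear classifiers and two Gaussian classes of unequal variance.

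Their Theorem 1 makes three claims about the standard error $\beta$ and the robust error $\tilde\beta$. The hyperplanes minimizing $\beta$ and $\tilde\beta$ are *different*. They are *parallel*, both to each other and to the minimizer of $\beta+\lambda\tilde\beta$ for each $\lambda>0$. That minimizer lies *between* them.

The last two claims have counterexamples (Section 4.2), so the unrestricted statement cannot be proved. We prove it whenever it is true, with one step for each claim.

- **Rotation.** Turning a hyperplane about the midpoint of the two means changes each error through a single number, on which the error depends monotonically. This gives the exact condition for parallelism, which always holds for $\ell_2$ attacks.
- **Factorization.** At an optimal offset, two positive linear expressions have a fixed product. An attack must raise one and lower the other. This shows that the two optimal hyperplanes always differ.
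- **Reflection.** Below a critical attack radius, an offset on the wrong side of the standard optimum loses to its mirror image in both errors. When the hyperplanes are parallel, this gives betweenness for all $\lambda$ at once. Above that radius, betweenness fails for small $\lambda$.

## 2. Related Work

Deng & Tian (2019) reduce to one dimension by an appeal to symmetry. They solve for both optimal offsets by radicals and estimate the difference of the radicals. For the weighted objective, they express $\lambda$ at a stationary point as a quotient of differences of exponentials and argue that it is monotone. However, the symmetry is not available for a general $\ell_p$ attack, and stationarity does not give global optimality. Our proof needs neither the radicals nor the quotient, and it treats global minimizers.

Xu et al. (2021) study the same model with means $\pm(\eta,\dots,\eta)$. They also separate the two optima through a formula in radicals, which they show to be monotone. Bu & Zhang (2023, Theorem 3) build on this formula and state that intermediate offsets are Pareto optimal, under a condition that reads $r<(1-k^2)h$ in our notation. These are the closest later results we know. They concern a special direction of the means, and they do not determine when the minimizers of $\beta+\lambda\tilde\beta$ lie between the optima.

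Several of our ingredients are known. Linear rules for Gaussians with unequal covariances go back to Anderson & Bahadur (1962). The treatment of an attack as a shift of the means is standard, as is the resulting change of direction for $p\neq2$ in the equal-covariance case (Bhagoji et al., 2019; Dan et al., 2020; Dobriban et al., 2020). Our first counterexample is an instance of that soft-thresholding effect. The inequality behind the reflection is, in substance, Horn's (1988) criterion for the stochastic ordering of absolute Gaussian variables. We claim no novelty for it, and we prove it in a few lines (Lemma 3) so that the argument relies on no cited result.

## 3. The Trade-off and Its Exact Range

### 3.1. Different, Parallel and In-Between Hyperplanes

The two classes are equally likely, with laws $\mathcal N_d(\mu_1,\sigma_1^2I)$ and $\mathcal N_d(\mu_2,\sigma_2^2I)$, where $\mu_1\ne\mu_2$ and $\sigma_1\ne\sigma_2$. After relabelling the classes and translating, we may assume
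$$0<\sigma_1<\sigma_2,\qquad \mu_1=-he,\qquad \mu_2=he,\qquad h>0,\qquad \|e\|_2=1 .$$
A hyperplane $W=(u,t)$, with normal $\|u\|_2=1$ and offset $t\in\mathbb R$, assigns a point $X$ to class 2 exactly when $u\cdot X>t$. Fix $\varepsilon>0$ and $p\in[1,\infty]$, and let $1/p+1/q=1$.

**Definition 1 (Errors).** The *standard error* $\beta(W)$ is the probability that $W$ misclassifies a random sample. The *robust error* $\tilde\beta(W)$ is the probability that $W$ gives the wrong label to some point at $\ell_p$-distance less than $\varepsilon$ from the sample.

**Definition 2 (Margin and Critical Radius).** Put
$$g(u)=h\,u\cdot e-\varepsilon\|u\|_q,\qquad r=\varepsilon\|e\|_q,\qquad k=\frac{\sigma_2-\sigma_1}{\sigma_2+\sigma_1},\qquad C=\frac{2\log(\sigma_2/\sigma_1)}{\sigma_1^{-2}-\sigma_2^{-2}} .$$
Thus $0<k<1$ and $C>0$. Let $w^\star$ and $\tilde w^\star$ be the larger roots of
$$P_m(t)=(t+km)(t+m/k)-C$$
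for $m=h$ and $m=h-r$ respectively. The *critical radius* is $r_c=2h+(k+1/k)\,w^\star$.

The two conditions are:

- **(A)** $e$ is the unique maximizer of $g$ on the Euclidean unit sphere.
- **(B)** $r\le r_c$.

**Theorem 1.** *In this setting, $W^\star=(e,w^\star)$ is the unique minimizer of $\beta$, and the following hold.*

1. *(Different.) Minimizers of $\tilde\beta$ exist, and none coincides with $W^\star$.*
2. *(Parallel.) They are all parallel to $W^\star$ if and only if (A) holds. In that case the only one is $\tilde W^\star=(e,\tilde w^\star)$. Moreover, for each $\lambda>0$, minimizers of $\beta+\lambda\tilde\beta$ then exist and all have normal $e$.*
3. *(Between.) Assume (A). If (B) holds, then for every $\lambda>0$, every minimizer of $\beta+\lambda\tilde\beta$ has its offset in $[w^\star,\tilde w^\star)$, and in $(w^\star,\tilde w^\star)$ when $r<r_c$. If (B) fails, then for all sufficiently small $\lambda>0$, no minimizer has its offset in $[w^\star,\tilde w^\star]$.*

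*If only hyperplanes with normal $e$ are allowed, all the conclusions drawn from (A) hold without it.*

The proof is in Appendix A.1. Hence the three claims of Deng & Tian hold together **if and only if (A) and (B) hold**, so these hypotheses exclude no true instance of their theorem. The last sentence of Theorem 1 covers the one-dimensional problem in their appendix for every $p$, with $r$ in the role of their constant $\varepsilon_p$.

We read $\arg\min(\beta+\lambda\tilde\beta)$ as a set and prove the assertion for all its elements. We do not claim that it is a single point.

### 3.2. Size of the Gap Between the Two Offsets

The factorization also yields the two one-dimensional bounds in Appendix A.2 of Deng & Tian.

**Corollary 2.** *We always have $\tilde w^\star-w^\star>\frac{\sigma_2-\sigma_1}{\sigma_2+\sigma_1}\,r$. If $r\le\|\mu_2-\mu_1\|_2$, then also $\tilde w^\star-w^\star\le\frac{\sigma_2^2+\sigma_1^2}{\sigma_2^2-\sigma_1^2}\,r$.*

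Under (A), this difference is the distance between $W^\star$ and $\tilde W^\star$. The proof is in Appendix A.2.

## 4. Checking the Two Conditions

Section 4.1 gives simple sufficient conditions, and Section 4.2 gives examples. Neither is needed for the proof of Theorem 1.

### 4.1. Common Cases

**Condition (A).** It holds whenever $p=2$ or $d=1$, because $\|u\|_q$ is then constant on the sphere. It also holds for every $p$ if $r<h$ and the nonzero coordinates of $e$ have equal absolute value. Indeed, $\|e\|_p\|e\|_q=1$ in that case, so Hölder's inequality gives $g(u)\le(h-r)\,u\cdot e<g(e)$ for $u\ne e$.

**Condition (B).** Since $P_h(-kh)<0$, we have $w^\star>-kh$, and therefore $r_c>(1-k^2)h$. So the range (B) strictly contains that of Bu & Zhang. It also includes every case with $\tilde\beta(W^\star)\le1/2$, by the remark at the end of Appendix A.1.

### 4.2. Case Studies

Both counterexamples below satisfy the assumption $\varepsilon\le\|\mu_2-\mu_1\|_2/\sqrt d$ of Deng & Tian.

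**Parallelism can fail.** Take $d=2$, $p=\infty$, $\mu_2=-\mu_1=(2,1)$ and $0<\varepsilon<1$. Put $v=(2-\varepsilon,1-\varepsilon)$. Then $g(u)\le u\cdot v$, with equality at $u=v/\|v\|_2$. This vector is therefore the robust optimal normal, and it is not a multiple of $(2,1)$.

**Betweenness can fail.** Take $d=1$, $h=10$, $(\sigma_1,\sigma_2)=(1,3)$ and $\varepsilon=8$. Then $k=\frac12$ and $P_h(t)=(t+5)(t+20)-\frac94\log3$. This is negative at $-5$ and positive at $-4.8$, so $w^\star<-4.8$. Hence $r_c=20+\frac52w^\star<8=r$.

Requiring $\varepsilon/h$ to be small does not repair the claim. If $h$ and $\sigma_2$ are fixed and $\sigma_1\to0$, then $k\to1$, $C\to0$ and $w^\star\to-h$, so $r_c\to0$.

**The original experiments satisfy (B).** Deng & Tian fix the normal $e$ and use $h=14$, $r=7$. Their choices $(\sigma_1,\sigma_2)=(3,6)$ and $(2,18)$ give $r_c\approx13.9$ and $r_c\approx9.4$.

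## 5. Conclusion

For two balanced spherical Gaussians with different means and variances, the most accurate and the most robust hyperplanes always differ. They are parallel exactly under (A). Given (A), all weighted optima lie between them exactly under (B). Each fact follows from a direct comparison, without solving for an optimizer.

## A. Proofs for the Trade-off and Its Exact Range

### A.1. Rotation, Factorization and Reflection

Let $\phi$ and $Q$ be the standard normal density and upper tail. For real $m$ and $t$, put
$$x=\frac{m+t}{\sigma_1},\qquad y=\frac{m-t}{\sigma_2},\qquad F_m(t)=\frac{Q(x)+Q(y)}2 .$$

**Step 1: Rotation.** An attack can change $u\cdot X$ by exactly those amounts whose absolute value is less than $\varepsilon\|u\|_q$. Hence
$$\beta(u,t)=F_{h\,u\cdot e}(t),\qquad \tilde\beta(u,t)=F_{g(u)}(t).$$
The value $F_m(t)$ is strictly decreasing in $m$. So for each fixed $t$, the only best normal for $\beta$ is $e$. The best normals for $\tilde\beta$ are exactly the maximizers of $g$, which exist by compactness. Since $g(-e)<g(e)$, these are all parallel to $e$ if and only if (A) holds. Under (A), the only best normal for $\beta+\lambda\tilde\beta$ is also $e$. This is our only use of (A).

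**Step 2: Factorization.** The derivative $2F_m'(t)=\phi(y)/\sigma_2-\phi(x)/\sigma_1$ has the sign of
$$(x-y)(x+y)-2\log(\sigma_2/\sigma_1)=(\sigma_1^{-2}-\sigma_2^{-2})\,P_m(t).$$
Thus $F_m$ rises, falls and rises again. Its limit is $1/2$ at both ends, so its unique minimizer is the larger root of $P_m$. Both errors therefore attain their minima, and for the normal $e$ their optimal offsets are $w^\star$ and $\tilde w^\star$.

At the larger root, the factors $t+km$ and $t+m/k$ are positive and have product $C$. Put $\Delta=\tilde w^\star-w^\star$. Passing from $m=h$ to $m=h-r$ changes the factors by $\Delta-kr$ and $\Delta-r/k$. The first change exceeds the second and the product is preserved, so the first is positive and the second is negative. In particular,
$$\Delta>kr>0. \tag{1}$$
A robust optimum parallel to $W^\star$ must be $(e,\tilde w^\star)$, so (1) proves part 1.

**Step 3: Reflection.** Let $J=F_h+\lambda F_{h-r}$, the weighted objective for the normal $e$. It has equal limits at $\pm\infty$, and $J'>0$ on $[\tilde w^\star,\infty)$. So it attains its minimum, and does so only to the left of $\tilde w^\star$. This completes part 2.

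Since $P_h(w^\star)=0$, expanding gives
$$P_{h-r}(w^\star)=r\,(r-r_c). \tag{2}$$
Thus (B) says that $F_{h-r}'(w^\star)\le0$. We also have $F_h'(w^\star)=0$. Under (B), Lemma 3 below applies to both terms of $J$ and gives
$$J(w^\star+s)<J(w^\star-s)\qquad\text{for all }s>0.$$
So no minimizer lies to the left of $w^\star$. If $r<r_c$, then $J'(w^\star)<0$, which excludes $w^\star$ too.

If (B) fails, then $F_{h-r}'>0$ on a neighbourhood of $w^\star$, by (2). On $[w^\star,\tilde w^\star]$, the derivative $F_h'$ is nonnegative, and it is bounded away from zero outside that neighbourhood. For small $\lambda>0$ we therefore have $J'>0$ on the whole closed interval, which then contains no minimizer. This proves part 3. ∎

**Lemma 3** (cf. Horn, 1988). *If $F_m'(t)\le0$, then $F_m(t+s)<F_m(t-s)$ for all $s>0$.*

*Proof.* Let $M(z,\ell)=\int_{z-\ell}^{z+\ell}\phi$. For $\ell>0$, this is even in $z$ and decreasing in $|z|$. Put $a=s/\sigma_1$ and $b=s/\sigma_2$, so that $a>b$. The hypothesis reads $a\phi(x)\ge b\phi(y)$, and the conclusion reads $M(x,a)>M(y,b)$.

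Increase $z$ from $|y|$, with half-length $\ell=b\phi(y)/\phi(z)$. Then $\ell'=z\ell$, so for $z>0$,
$$\frac{d}{dz}M(z,\ell)=(1+z\ell)\phi(z+\ell)-(1-z\ell)\phi(z-\ell)=2\phi(z)e^{-\ell^2/2}\bigl(z\ell\cosh(z\ell)-\sinh(z\ell)\bigr)>0,$$
because $\tanh v<v$ for $v>0$. The half-length starts at $b$ and reaches $a$ at some $z_1>|y|$. There $\phi(z_1)=b\phi(y)/a\le\phi(x)$, so $z_1\ge|x|$. Hence $M(y,b)<M(z_1,a)\le M(x,a)$. ∎

**Remark.** If $\tilde\beta(W^\star)\le1/2$, even Lemma 3 is unnecessary. The function $F_{h-r}$ exceeds $1/2$ up to and including its local maximum, so $w^\star$ lies inside its falling branch. Then $r<r_c$ by (2), and every $t<w^\star$ is worse than $w^\star$ in both errors.

### A.2. Bounds on the Gap

The lower bound in Corollary 2 is (1). For the upper bound, the two factors in Step 2 differ in absolute value by $(1/k-k)|m|$. If $r\le2h$, this difference does not grow when $m$ passes from $h$ to $h-r$. The factors are positive with a fixed product, so their sum does not grow either. That is, $2\Delta\le(k+1/k)\,r$. Since $\frac12(k+1/k)=\frac{\sigma_2^2+\sigma_1^2}{\sigma_2^2-\sigma_1^2}$, this is the stated bound. ∎
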